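# Double robustness of propensity weighted proportional hazards models under the null: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Adjusted proportional hazards models are often fit with propensity score weights. Gabriel et al. (2024) state that, under the null of no exposure effect and a particular type of censoring, the resulting estimator is consistent if either the propensity score model or the outcome model is correct. We give a short proof based on a single identity for the expected log likelihood. The identity handles both working models, and both partial and full likelihood, at once. No score calculation, martingale or limit for the nuisance estimators is needed. For the Cox model we prove the whole statement. For parametric models the statement is false as published: in an explicit example with correct weights and no effect, the estimated hazard ratio converges to 5/4. We prove the parametric statement for models with an intercept when censoring is independent of the exposure given the covariates, and show that this restriction is sharp.

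## 1 Introduction

Applied researchers often combine inverse probability of treatment weighting (IPTW) with an adjusted survival model, hoping that only one of the two models needs to be right. Gabriel et al. (2024) showed by simulation that this hope is generally unfounded. Their main theoretical result is an exception. Suppose that the exposure has no effect and that the censoring hazard has no interaction between exposure and covariates, which they call type A censoring. They state that the estimated log hazard ratio and the standardized survival difference then converge to zero if either model is correct. The statement covers both Cox and parametric proportional hazards models.

Earlier arguments for results of this kind show that the expected score for the exposure vanishes at zero (Kong and Slud, 1997; DiRienzo and Lagakos, 2001). To obtain consistency, one combines this with the theory of misspecified models (Struthers and Kalbfleisch, 1986; Lin and Wei, 1989), which supplies a limit for the whole parameter vector and identifies it as the unique root of the limiting score equations. The case of a correct outcome model is argued separately.

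The main point of this note is that it is easier to compare likelihoods. Given any fit with a nonzero exposure coefficient, we write down a fit with coefficient zero and a strictly larger expected log likelihood. The gain is a positive term plus a product, and each working model, when correct, makes the product vanish.

The argument also shows that one part of the published statement cannot be proved, because it is false. This is the part with a misspecified parametric outcome model and exposure-dependent censoring. We refute that part and prove the rest for Cox models and for parametric models with an intercept. The intercept is also necessary.

Section 2 fixes notation and reviews related work. Section 3 states and proves the theorem, and Section 4 gives the counterexamples. Sections 5 and 6 contain a summary and discussion. A routine uniform law of large numbers is proved in the supporting information.

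## 2 Notation and preliminaries

We observe $n$ independent copies of $(\widetilde T,\Delta,X,Z)$. Here $X\in\{0,1\}$ is the exposure, $Z$ is a vector of baseline covariates, $\widetilde T=\min(T,C)$ and $\Delta=I(T\le C)$. Let $Y(t)=I(\widetilde T\ge t)$, and let $\mathbb P_n$ denote the sample average. Integrals over time run over $(0,\infty)$ unless limits are shown.

### 2.1 Terms and concepts

**Confounding and the null.** The potential outcomes satisfy $T=T(X)$ and $T(x)\perp X\mid Z$, and $0<P(X=1\mid Z)<1$. The null is $T\perp X\mid Z$. Under it, $T$ has a conditional hazard $\lambda(t,z)$ and survival function $S(t\mid z)$ that do not involve $x$. The causal conditional log hazard ratio is then zero, and so is $\zeta(t)=P\{T(1)>t\}-P\{T(0)>t\}$.

**Censoring.** Throughout, $T\perp C\mid X,Z$. Write $G(t\mid x,z)=P(C\ge t\mid X=x,Z=z)$. We call censoring *type A* if, for some function $a$ of time alone,

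$$G(t\mid 1,z)=a(t)\,G(t\mid 0,z).\tag{1}$$

Gabriel et al. assume $G=\exp\{-A_0(t)-A_1(t,x)-A_2(t,z)\}$ with $A_1(t,0)=0$. This gives (1) with $a(t)=e^{-A_1(t,1)}$. The case $a\equiv1$ means $C\perp X\mid Z$. It includes completely independent censoring and censoring that depends on the covariates only.

**Weights.** For a propensity score model $g(z;\alpha)\in(0,1)$, let

$$W(\alpha)=\frac{X}{g(Z;\alpha)}+\frac{1-X}{1-g(Z;\alpha)}.$$

We write $\widehat W=W(\widehat\alpha)$ and $W=W(\alpha^*)$, where $\alpha^*$ is the limit in probability of $\widehat\alpha$. The propensity score model is *correct* if $g(Z;\alpha^*)=P(X=1\mid Z)$.

**Outcome models.** The working hazard is $\lambda_0(t)e^{\eta_\theta}$, where $\eta_\theta=\beta x+m(z;\gamma)$, $\beta\in\mathbb R$, and $m$ need not be linear.

In the Cox model $\lambda_0$ is unspecified and $\theta=(\beta,\gamma)$. The weighted log partial likelihood is

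$$\ell_n(\theta)=\mathbb P_n\big[\widehat W\Delta\{\eta_\theta-\log r_n(\widetilde T;\theta)\}\big],\qquad r_n(t;\theta)=\mathbb P_n\{\widehat WY(t)e^{\eta_\theta}\}.$$

In a parametric model $\theta=(\beta,\gamma,\nu)$ and the hazard is $h_\theta=\lambda_0(t;\nu)e^{\eta_\theta}>0$. The weighted log likelihood is

$$\ell_n(\theta)=\mathbb P_n\Big[\widehat W\Big\{\Delta\log h_\theta(\widetilde T,X,Z)-\int_0^{\widetilde T}h_\theta(t,X,Z)\,dt\Big\}\Big].$$

We write $\ell$ and $r$ for the same expressions with $E$ and $W$ in place of $\mathbb P_n$ and $\widehat W$.

The outcome model is *correct* if the working hazard equals $\lambda$ at some $\theta^*$, with some $\lambda_0$ in the Cox case. Under the null this forces $\beta^*=0$.

A parametric model *has an intercept* if, possibly after a smooth reparametrization of $(\gamma,\nu)$, a free coordinate $\kappa\in\mathbb R$ enters $h_\theta$ only through a factor $e^\kappa$. The exponential, Weibull, piecewise exponential, Gompertz–Makeham and flexible parametric models all have one.

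**Estimators.** The estimator $\widehat\theta$ solves the weighted score equations $\nabla\ell_n=0$. The standardized survival difference is

$$\widehat\zeta(t)=\mathbb P_n\big\{\exp(-e^{\widehat\beta}\widehat H)-\exp(-\widehat H)\big\},\qquad \widehat H=\widehat\Lambda_0(t)\,e^{m(Z;\widehat\gamma)},$$

where $\widehat\Lambda_0\ge0$ is the weighted Breslow estimator or the fitted parametric cumulative baseline hazard.

**Regularity.** The main text of Gabriel et al. leaves regularity conditions implicit. We use the following.

- **(R1)** $\widehat\alpha\to\alpha^*$ in probability. For each $\delta>0$ there is a compact subset of the parameter space that contains $\widehat\theta$ with probability at least $1-\delta$ for all large $n$.
- **(R2)** The functions $g$, $m$, $\lambda_0$ and $\int_0^t\lambda_0$ are continuous in their parameters. For a compact neighborhood $A$ of $\alpha^*$ and every compact set $K$ of parameters,
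$$E\sup_{\alpha\in A,\,\theta\in K}W(\alpha)(1+V_\theta)<\infty.$$
Here $V_\theta=e^{|\eta_\theta|}$ for the Cox model, and $V_\theta=\Delta|\log h_\theta(\widetilde T,X,Z)|+\int_0^{\widetilde T}h_\theta\,dt$ for a parametric model.
- **(R3)** Events can be observed under both exposures: $\lambda(t,z)S(t\mid z)G(t\mid0,z)G(t\mid1,z)>0$ on a set of positive $dt\times P_Z$ measure.

These conditions allow unbounded weights, covariates and follow-up. They do not require the nuisance parameters to be identified or their estimators to converge.

### 2.2 Proportional hazards models in randomized trials

Condition (1), and the resulting balance of the risk sets in (4) below, are due to Kong and Slud (1997). Related conditions for tests are used by DiRienzo and Lagakos (2001), Van Lancker et al. (2020) and Ye et al. (2022). The idea that a model is robust under the null when it can absorb the conditional mean of its treatment terms appears, for generalized linear models, in Rosenblum and van der Laan (2009). Gail et al. (1984) studied the bias from omitted covariates in trials, including exponential regression with censoring.

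We also borrow two classical devices. One is the view of partial likelihood as a profile likelihood (Breslow, 1974; Johansen, 1983). The other is the consistency argument of Wald (1949), whose information inequality is the case $k=\lambda$ of identity (5). Our contribution is to reduce every case to that identity, and to determine where the parametric statement fails.

The proof of Gabriel et al. is in their supporting information, which we have not been able to consult. We rely on the statement in their Section 3 and Table 1. According to their main text, the supplement reproduces the argument of Kong and Slud, and the result for $\widehat\zeta$ uses consistency of the Breslow estimator.

## 3 IPTW proportional hazards models under the null

### 3.1 Statement

**Theorem 1.** *Assume the null, (R1)–(R3), and one of the following.*

- *(a) The outcome model, Cox or parametric, is correct, and $\widehat\theta$ is a solution that maximizes $\ell_n$.*
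- *(b) The propensity score model is correct, censoring is type A, and the outcome model is a Cox model.*
- *(c) The propensity score model is correct, censoring is type A with $a\equiv1$, and the outcome model is parametric with an intercept.*

*Then $\widehat\beta\to0$ and $\sup_t|\widehat\zeta(t)|\to0$ in probability.*

In (a) the propensity score model may be wrong and censoring need not be type A. The requirement that $\widehat\theta$ be a maximizer is automatic when $\ell_n$ is concave, as in a Cox model with linear $m$. In (b) and (c) the outcome model may be arbitrarily wrong, and any solution satisfying (R1) will do.

### 3.2 Proof

To each $\theta$ we assign a competitor $\theta^\circ$ whose exposure coefficient is zero:

- in (a), $\theta^\circ=\theta^*$;
- in (b), $\theta^\circ=(0,\gamma)$;
- in (c), $\theta^\circ$ is $\theta$ with $(\beta,\kappa)$ replaced by $(0,\kappa+\beta/2)$.

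Steps 1–3 show that $\ell(\theta^\circ)>\ell(\theta)$ whenever $\beta\ne0$. Step 4 transfers this to the estimators.

**Step 1: one criterion for both fits.** Define

$$\mu_t(\phi)=E\{WY(t)\phi(t,X,Z)\},\qquad L_t(h)=\mu_t(\lambda\log h-h).$$

Given $(X,Z)$, observed events have sub-density $\lambda(t,Z)E\{Y(t)\mid X,Z\}$. Hence $E\{W\Delta\phi(\widetilde T,X,Z)\}=\int\mu_t(\lambda\phi)\,dt$. By (R2) and Fubini's theorem, the $\mu_t$-integrals below are finite for almost every $t$.

For a parametric model this gives $\ell(\theta)=\int L_t(h_\theta)\,dt$.

For the Cox model it gives $\ell(\theta)=\int\{\mu_t(\lambda\eta_\theta)-f\log r\}\,dt$, where $f=\mu_t(\lambda)$ and $r=r(t;\theta)$. Times with $f=0$ contribute nothing and are dropped. At other times,

$$L_t(ce^{\eta_\theta})=\mu_t(\lambda\eta_\theta)+f\log c-cr$$

is largest at $c=f/r$. There it equals the integrand of $\ell(\theta)$ plus $f\log f-f$, a term free of $\theta$. So in the Cox model we put $h_\theta=(f/r)e^{\eta_\theta}$, the best multiple of $e^{\eta_\theta}$ at each time. For both fits,

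$$\ell(\theta^\circ)-\ell(\theta)=\int\{L_t(h_{\theta^\circ})-L_t(h_\theta)\}\,dt.\tag{2}$$

**Step 2: correct weights balance the risk sets.** In (b) and (c), the weights cancel the propensity score, and (1) gives

$$\mu_t(\phi)=E\big[S(t\mid Z)G(t\mid0,Z)\{\phi(t,0,Z)+a(t)\phi(t,1,Z)\}\big].\tag{3}$$

Put $\pi(t)=a(t)/\{1+a(t)\}$, so that $\pi=1/2$ in (c). Since $-\pi+a(1-\pi)=0$, equation (3) gives

$$\mu_t\big[\{x-\pi(t)\}\,v\big]=0\quad\text{for every integrable }v=v(t,z).\tag{4}$$

**Step 3: the identity.** Whenever $h_\theta=ke^u$, expanding the definition of $L_t$ gives

$$\boxed{\,L_t(k)-L_t(h_\theta)=\mu_t\{k(e^u-1-u)\}+\mu_t\{(k-\lambda)\,u\}.\,}\tag{5}$$

We choose the factorization as follows.

- In (a), take $k=\lambda$. The last term of (5) is zero.
- In (b) and (c), take $u=\beta\{x-\pi(t)\}$. Then $k$ is $h_\theta$ with $x$ replaced by $\pi(t)$. So $k-\lambda$ is free of $x$, and the last term of (5) is zero by (4).

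In every case $L_t(h_{\theta^\circ})\ge L_t(k)$. Indeed, for a parametric model $k=h_{\theta^\circ}$. For the Cox model $k$ is a multiple of $e^{\eta_{\theta^\circ}}$ at each time, and $h_{\theta^\circ}$ is the best such multiple. Therefore (2) and (5) yield

$$\ell(\theta^\circ)-\ell(\theta)\ \ge\ \int\mu_t\{k(e^u-1-u)\}\,dt.$$

Now $e^u-1-u\ge0$, with equality only at $u=0$. Since $k$ is free of $x$, we have $u(t,1,z)-u(t,0,z)=\beta$. If $\beta\ne0$, then at each $(t,z)$ we have $u\ne0$ for at least one exposure level. By (R3), both levels carry positive weight, with $k>0$, on a set of $(t,z)$ of positive measure. Thus

$$\ell(\theta^\circ)>\ell(\theta)\quad\text{whenever }\beta\neq0.\tag{6}$$

**Step 4: the estimators.** In the sample the inequality goes the other way:

$$\ell_n(\widehat\theta^{\,\circ})\le\ell_n(\widehat\theta).\tag{7}$$

In (a) this holds by assumption. In (b), $\ell_n$ is concave in $\beta$, and in (c) it is concave in $(\beta,\kappa)$. A solution of the score equations therefore maximizes $\ell_n$ over these coordinates, which are the only ones changed in $\widehat\theta^{\,\circ}$.

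Fix $\epsilon>0$ and a compact set $K$, and let $K'=K\cup\{\theta^\circ:\theta\in K\}$, which is also compact. By the uniform law of large numbers (Lemma S1), $\ell$ is continuous and $\sup_{K'}|\ell_n-\ell|\to0$ in probability. By (6) and compactness, $\ell(\theta^\circ)-\ell(\theta)\ge d$ for some $d>0$ on $\{\theta\in K:|\beta|\ge\epsilon\}$. If $\widehat\theta$ lies in this set, (7) forces $\sup_{K'}|\ell_n-\ell|\ge d/2$, an event whose probability tends to zero. By (R1), $\widehat\beta\to0$ in probability.

Finally, for any $H\ge0$, the derivative of $\exp(-e^\beta H)$ in $\beta$ is $-se^{-s}$ with $s=e^\beta H$. Its absolute value is at most $1/e$. Hence

$$\sup_t|\widehat\zeta(t)|\le|\widehat\beta|/e,$$

whatever the behavior of $\widehat\gamma$ and $\widehat\Lambda_0$. ∎

## 4 IPTW parametric models with exposure-dependent censoring

Gabriel et al. state case (c) for all type A censoring. Our proof needs the model to absorb the factor $e^{\beta\pi(t)}$. A Cox baseline always can, whereas an intercept can do so only when $\pi$ is constant. The following example shows that the obstacle is real.

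**A counterexample.** Let $Z$ equal 1 or 5, each with probability $1/2$. Take any propensity score with values in $(0,1)$, either known or fit by a saturated model. Given $(X,Z)$, let $T$ and $C$ be independent and exponential, with rates $Z$ and $1+4X$. The null holds, and censoring is type A in the exact form used by Gabriel et al.

Fit the exponential model $h_\theta=e^{\kappa+\beta x}$, which is wrong only because it omits $Z$. The score equations have the unique solution

$$e^{\widehat\kappa+\widehat\beta x}=\frac{\mathbb P_n\{\widehat W I(X=x)\Delta\}}{\mathbb P_n\{\widehat W I(X=x)\widetilde T\}},\qquad x=0,1.\tag{8}$$

With $c=1+4x$, the right side converges to

$$\frac{E\{Z/(Z+c)\}}{E\{1/(Z+c)\}}=\frac{5+3c}{3+c}.$$

This equals $2$ for $x=0$ and $5/2$ for $x=1$. Conditions (R1)–(R3) hold, and yet

$$e^{\widehat\beta}\to\frac54,\qquad \widehat\zeta(t)\to e^{-5t/2}-e^{-2t}\ne0\quad(t>0).$$

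Nothing is special about this censoring distribution.

**Proposition 2.** *Fix the distribution of $(X,Z)$. Let censoring be type A, with $G$ positive and continuous in $t$ and $a\not\equiv1$. Then there is an event time distribution satisfying the null for which the exponential model, fit with the true weights, gives a $\widehat\beta$ with a nonzero limit.*

The proof is in Section S2. Among these type A mechanisms, those with $a\equiv1$ are therefore exactly the ones under which every parametric model with an intercept is doubly robust under the null.

**The intercept is needed too.** Take $h_\theta=e^{\beta x}$, no censoring, correct weights, and $T$ exponential with rate 2 independently of $(X,Z)$. Then $e^{\widehat\beta}\to2$.

## 5 Summary

Three points should be kept in mind.

First, the IPTW Cox estimator is doubly robust under the null for all type A censoring, as Gabriel et al. state. This is Theorem 1(a) and (b).

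Second, IPTW parametric estimators with an intercept are doubly robust under the null when $C\perp X\mid Z$. This is Theorem 1(a) and (c). Under other type A censoring, correct weights do not in general protect against a wrong parametric outcome model.

Third, the result for the standardized survival difference follows in every case from the bound $|\widehat\zeta(t)|\le|\widehat\beta|/e$.

## 6 Discussion

Identity (5) shows where each assumption enters. A correct outcome model removes the factor $k-\lambda$. Correct weights and type A censoring make $u$ orthogonal to every function of $(t,z)$. The null makes $k-\lambda$ such a function. Away from the null $\lambda$ depends on $x$ and this last step fails, in agreement with the negative findings of Gabriel et al.

The identity also suggests a repair for parametric models. Suppose that the log baseline hazard contains a term $\xi\pi(t)$ with $\xi$ free. Let $\theta^\circ$ replace $(\beta,\xi)$ by $(0,\xi+\beta)$. Since $\ell_n$ is concave in $(\beta,\xi)$, the proof of (c) then applies under any type A censoring. This requires $\pi$ to be known, and we have not studied the effect of estimating it.

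Our results concern consistency only. Valid tests also need suitable standard errors.

## Supporting information

### S1 Uniform convergence

**Lemma S1.** *Under (R1) and (R2), on every compact set $K$ the function $\ell$ is finite and continuous, and $\sup_K|\ell_n-\ell|\to0$ in probability.*

*Proof.* We use the following uniform law (Newey and McFadden, 1994, Lemma 2.4). Let the observations $O_i$ be independent and identically distributed. Let $q(O,\omega)$ be continuous in $\omega$ on a compact set, with $E\sup_\omega|q|<\infty$. Then $Eq$ is continuous in $\omega$, and $\sup_\omega|\mathbb P_nq-Eq|\to0$ in probability.

Take $\omega=(\alpha,\theta)\in A\times K$. Because the limit is uniformly continuous, we may use $\widehat\alpha$ in the sample average and $\alpha^*$ in the limit. This proves the lemma for parametric models. It also handles the term $\mathbb P_n(\widehat W\Delta\eta_\theta)$ in the Cox model. It remains to treat $\mathbb P_n\{\widehat W\Delta\log r_n(\widetilde T;\theta)\}$.

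*Convergence of $r_n$.* Let $D=\sup_{A\times K}W(\alpha)e^{|\eta_\theta|}$, which is integrable. Given $\delta>0$, choose $0=t_0<\dots<t_J=\infty$ with $E\{D\,I(t_{j-1}<\widetilde T<t_j)\}\le\delta$ for all $j$. For $t_{j-1}<t<t_j$,

$$I(\widetilde T\ge t_j)\le Y(t)\le I(\widetilde T>t_{j-1}).$$

Apply the uniform law to $W(\alpha)e^{\eta_\theta}$ times each of the finitely many indicators $I(\widetilde T\ge t_j)$ and $I(\widetilde T>t_j)$. This gives $\sup_{t,\theta}|r_n-r|\le\delta+o_p(1)$. As $\delta$ is arbitrary, $r_n\to r$ uniformly in probability.

*Truncating the logarithm.* For $\epsilon>0$, the function $\log_\epsilon y=\log\max(y,\epsilon)$ is Lipschitz. Also, $\log_\epsilon r(t;\theta)$ is bounded, and is continuous in $\theta$ by dominated convergence. So we may replace $r_n$ by $r$ at a uniform cost of $o_p(1)$ and apply the uniform law again. This proves the lemma with $\log_\epsilon$ in place of $\log$.

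*Removing the truncation.* Let $U=\max[0,\log\{\epsilon/r_n(\widetilde T;\theta)\}]$ be the truncation error. Let $\rho$ be the measure giving mass $\widehat W_ie^{\eta_\theta(X_i,Z_i)}/n$ to subject $i$. Since $r_n(t;\theta)=\rho(\widetilde T\ge t)$, we have $\rho\{r_n(\widetilde T;\theta)\le y\}\le y$ for every $y\ge0$. Hence $\rho(U>s)\le\epsilon e^{-s}$, and $\int U^2d\rho\le2\epsilon$. When $\widehat\alpha\in A$, the Cauchy–Schwarz inequality gives

$$\mathbb P_n(\widehat W\Delta U)\le\big\{2\epsilon\,\mathbb P_n(\widehat We^{-\eta_\theta})\big\}^{1/2}\le(2\epsilon\,\mathbb P_nD)^{1/2}$$

for all $\theta\in K$. The same argument bounds the population error by $(2\epsilon\,ED)^{1/2}$. Letting $\epsilon\to0$ shows that $\ell$ is a uniform limit of continuous functions and that $\ell_n\to\ell$ uniformly in probability. ∎

### S2 Proof of Proposition 2

Let $G_x(t)=E\,G(t\mid x,Z)$ and $M_x(t)=\int_0^tG_x(s)\,ds$. Each $G_x$ is positive and continuous, $G_x(0)=1$, and $G_1=aG_0$.

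Suppose that $G_1/M_1=G_0/M_0$ on $(0,\infty)$. Then $\log(M_1/M_0)$ has derivative zero, so $M_1$ is a constant multiple of $M_0$. Differentiating shows that $a$ is constant, so $a\equiv a(0)=1$, a contradiction. Hence the two ratios differ at some $s>0$.

Let $T$ be uniform on $[s,s+\delta]$ and independent of $(X,Z,C)$, so that the null holds. With the true weights, the right side of (8) converges to $E\,G_x(T)/E\,M_x(T)$. As $\delta\to0$, this tends to $G_x(s)/M_x(s)$. For small $\delta$ the limits for $x=0$ and $x=1$ therefore differ, and $\widehat\beta$ has a nonzero limit. ∎

## References

Breslow, N. (1974). Covariance analysis of censored survival data. *Biometrics* 30, 89–99.

DiRienzo, A. G. and Lagakos, S. W. (2001). Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. *Journal of the Royal Statistical Society, Series B* 63, 745–757.

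Gabriel, E. E., Sachs, M. C., Waernbaum, I., Goetghebeur, E., Blanche, P. F., Vansteelandt, S., Sjölander, A. and Scheike, T. (2024). Propensity weighting plus adjustment in proportional hazards model is not doubly robust. *Biometrics* 80. arXiv:2310.16207.

Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71, 431–444.

Johansen, S. (1983). An extension of Cox's regression model. *International Statistical Review* 51, 165–174.

Kong, F. H. and Slud, E. (1997). Robust covariate-adjusted logrank tests. *Biometrika* 84, 847–862.

Lin, D. Y. and Wei, L. J. (1989). The robust inference for the Cox proportional hazards model. *Journal of the American Statistical Association* 84, 1074–1078.

Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In *Handbook of Econometrics*, volume 4, 2111–2245. Elsevier.

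Rosenblum, M. and van der Laan, M. J. (2009). Using regression models to analyze randomized trials: asymptotically valid hypothesis tests despite incorrectly specified models. *Biometrics* 65, 937–945.

Struthers, C. A. and Kalbfleisch, J. D. (1986). Misspecified proportional hazard models. *Biometrika* 73, 363–369.

Van Lancker, K., Dukes, O. and Vansteelandt, S. (2020). Principled selection of baseline covariates to account for censoring in randomized trials with a survival endpoint. arXiv:2007.08190.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics* 20, 595–601.

Ye, T., Shao, J. and Yi, Y. (2022). Covariate-adjusted log-rank test: guaranteed efficiency gain and universal applicability. arXiv:2201.11948.
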